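# Learning Noisy Halfspaces from Strategic Agents: Manipulation Cannot Hide the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online strategic classification, each agent sees the current classifier and moves its features by up to an unknown distance if that gets it accepted. Previous efficient learners for halfspaces in this model assume noiseless labels, or agents drawn from a structured distribution. We remove both assumptions. For any sequence of agents with margin $\gamma$ and Massart noise of rate $\eta$, our algorithm makes $\eta T+O(\gamma^{-5/2}\sqrt T)$ expected mistakes, in $O(d)$ time per round. It publishes a union of three nearly parallel halfspaces. The agents' responses then give an unbiased estimate of the inverse-margin update of [CKST25], even though manipulation erases the margin. In high dimension, one halfspace suffices and gives the optimal bound $\eta T+O(\sqrt T/\gamma)$. For arbitrary labels, we prove a mistake bound in terms of the hinge loss on the *unmanipulated* features, which answers a question of [ABBN21].

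## 1 Introduction

This paper is about learning a linear classifier from people who respond to it. An applicant who knows the acceptance rule, and falls slightly short of it, has a reason to adjust the features they report [HMPW16]. The learner then sees only the adjusted features. We use the online model of [ABBN21], with randomized learners treated as in [ABY23]. Throughout, $d\ge2$ and $\mathbb B^d$ is the Euclidean unit ball.

**Definition 1 (Strategic protocol).** A budget $\alpha\in[0,1]$ is fixed and unknown to the learner. Each round $i=1,\dots,T$ proceeds as follows.

1. An adversary who knows the algorithm and all earlier rounds selects an agent, with true features $z_i\in\mathbb B^d$ and label $y_i\in\{\pm1\}$.
2. Using fresh randomness, the learner publishes a closed acceptance set $A_i\subseteq\mathbb R^d$.
3. If $\operatorname{dist}(z_i,A_i)\le\alpha$, the agent reports a nearest point $x_i\in A_i$ and is *accepted* ($\hat y_i=1$). Otherwise it reports $x_i=z_i$ and is *rejected* ($\hat y_i=-1$).
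4. The learner observes $(x_i,y_i)$.

The number of mistakes is $M=\sum_i\mathbb 1\{\hat y_i\ne y_i\}$.

**Definition 2 (Strategic Massart model).** Let $\eta\in[0,\frac12]$ and $\gamma\in(0,1)$ be known. A target $(w^\star,b^\star)\in\mathbb B^d\times[-1,1]$ is fixed. In Step 1, the adversary selects $z_i$ with $|w^\star\cdot z_i+b^\star|\ge\gamma$, and a rate $\eta_i\le\eta$. The label is $\operatorname{sign}(w^\star\cdot z_i+b^\star)$, flipped independently with probability $\eta_i$.

A learner who knew the target and $\alpha$ could shift the target's boundary by $\alpha$ and make at most $\eta T$ expected mistakes. We take $\eta T$ as the benchmark. Statistical query lower bounds [NT22] indicate that efficient learners cannot compete with $\sum_i\eta_i$, even when agents are truthful.

The noiseless case is solved by the Strategic Perceptron of [ABBN21], which makes $\widetilde O(\gamma^{-2})$ mistakes. Its authors showed that it can make unboundedly many mistakes on nearly separable data. They left open whether a learner can tolerate inseparable data, with a bound in terms of the hinge loss on the true features. Balcan and Beyhaghi [BB25] obtained noise tolerance for i.i.d. agents from a structured distribution, such as the uniform one.

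For arbitrary sequences, the generic remedy is to accept everyone in a random fraction of the rounds, so that nobody manipulates. Those rounds cost mistakes, and under Massart noise the resulting excess grows as $T^{2/3}$. With truthful agents it grows as $\sqrt T$. This leads to our question.

> *Can an efficient learner tolerate label noise from an arbitrary sequence of strategic agents, with the same dependence on $T$ as for truthful agents?*

### 1.1 Our results

We show that it can, both for Massart noise and for arbitrary labels. All three algorithms below use $O(d)$ real arithmetic and sampling operations per round, and none of them knows $\alpha$.

**Massart noise.** Our main result holds in every dimension $d\ge2$.

**Theorem 1 (Informal, see Theorem 4).** *In the strategic Massart model, the Notched Perspectron (Algorithm 1) publishes unions of three halfspaces and achieves $\mathbf E[M]\le\eta T+O(\gamma^{-5/2}\sqrt T)$.*

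No bound valid for all $\eta$ has a better dependence on $T$ (Appendix A). The theorem extends to other manipulation costs, including every $\ell_p$ norm with $1<p<\infty$ (Appendix B). When the dimension is large, manipulation costs only a constant factor.

**Theorem 2 (Informal, see Theorem 5).** *If $d\ge C\gamma^{-2}\log T$ for a suitable constant $C$, there is a learner that publishes single halfspaces and achieves $\mathbf E[M]\le\eta T+O(\sqrt T/\gamma)$.*

This matches Appendix A in both $T$ and $\gamma$.

**Arbitrary labels.** Define the hinge loss on the true features by

$$L_\gamma(w,b)=\sum_{i=1}^T\Big(1-\frac{y_i(w\cdot z_i+b)}{\gamma}\Big)_+ .$$

**Theorem 3 (Informal, see Theorem 6).** *For every $\epsilon\in(0,1]$, there is a learner that publishes single halfspaces and achieves $\mathbf E[M]\le(1+\epsilon)\,\mathbf E[L_\gamma(w,b)]+O(\epsilon^{-3}\gamma^{-4})$ for every $(w,b)\in\mathbb B^d\times[-1,1]$.*

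The additive term is independent of $T$ and $d$. This is the type of guarantee that [ABBN21] asked for.

| Source | Agents | Labels | Published set | Mistakes |
|---|---|---|---|---|
| [DKTZ24] | truthful | Massart | halfspace | $\eta T+O(T^{3/4}/\gamma)$ |
| Implicit in [CKST25] | truthful | Massart | halfspace | $\eta T+O(\sqrt T/\gamma)$ |
| [ABBN21] | strategic | noiseless | halfspace | $\widetilde O(\gamma^{-2})$ |
| Exploration (Section 1.2) | strategic | Massart | halfspace | $\eta T+O((T/\gamma)^{2/3})$ |
| **Theorem 1** | strategic | Massart | three halfspaces | $\eta T+O(\sqrt T/\gamma^{5/2})$ |
| **Theorem 2** (large $d$) | strategic | Massart | halfspace | $\eta T+O(\sqrt T/\gamma)$ |
| **Theorem 3** | strategic | arbitrary | halfspace | $(1+\epsilon)L_\gamma+O(\epsilon^{-3}\gamma^{-4})$ |

*Table 1: Efficient learners for adversarial sequences of agents.*

### 1.2 Technical overview

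**The inverse margin.** We start from the Perspectron of Chandrasekaran, Kontonis, Stavropoulos and Tian [CKST25]. With $\beta=1-2\eta$, it takes stochastic gradient steps along

$$\frac{\beta\operatorname{sign}(w\cdot z)-y}{|w\cdot z|+\gamma}\,z. \tag{1}$$

Because of the padded inverse-margin weight, the expected inner product of (1) with $w-w^\star$ is at least twice the excess of the error probability over $\eta$. Their proof of this is pointwise in $z$, so it applies to adversarial sequences of truthful agents.

One could evaluate (1) by accepting everyone with probability $p$ and using importance weights. The excess is then $pT+O(\gamma^{-1}\sqrt{T/p})$, and optimizing $p$ gives the exploration row of Table 1. To reach $\sqrt T$, we must learn from agents who do manipulate. Such an agent moves along $w$ until it meets the published boundary. This erases exactly the coordinate $w\cdot z$ on which the weight depends.

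**A notch that agents cannot cross.** We publish a union of three halfspaces. The middle one has normal $u=w/\|w\|$, and the other two are tilted by $O(\gamma)$ in opposite directions. The points that prefer the middle halfspace form a thin wedge, and we can place its tip at any level $u\cdot z=k$.

An agent who walks toward its nearest halfspace keeps that halfspace nearest. So the report lies in the wedge exactly when the true point does. If we slide the wedge sideways at random, this event has probability proportional to $(u\cdot z-k)_+$. By Taylor's formula, smooth functions of $u\cdot z$ are signed mixtures of these hinges. Drawing $k$ at random therefore gives an unbiased estimate of a smoothed form of (1).

The notch changes the decision only for agents within $O(\gamma)$ of the current boundary. We show that the smoothed update pays for these agents however they are classified (Lemma 2). Thus there is no separate cost for exploration.

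**Single halfspaces.** Randomly tilting one halfspace gives an unbiased estimate of $z$ itself. This is enough for the hinge loss, whose update is linear in $z$, but not for the nonlinear weight in (1). In high dimension, however, even a $45^\circ$ tilt in a random direction barely changes the decision. It then reveals $z$ to within $O(\gamma)$.

### 1.3 Related work

Shen et al. [SHGK24] extend the noiseless theory of [ABBN21] to intercepts and other norms, under additional assumptions. The guarantees of [BB25] include low label complexity and small excess error, and are incomparable to ours because of their distributional assumption. Chen, Liu and Podimata [CLP20] allow arbitrary labels, but their algorithm maintains a partition of the parameter space and its regret depends on the volumes of the cells. The bounds of [ABY23, HMS26] are for general hypothesis classes and manipulation graphs, and do not give efficient learners for halfspaces. Exploration by accepting everyone is used in both of those works.

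Online learning with Massart noise was introduced in [BPS09]. The first efficient distribution-free learners for halfspaces are [DGT19] offline and [DKTZ24] online. The latter also uses an inverse-margin weight. Our Lemma 2 adapts Lemma 2 of [CKST25], whose sample complexity bound was obtained independently in [DZ24].

Perturbing an action to estimate a gradient is standard in bandit optimization [FKM05], and was applied to strategic agents with convex surrogate losses in [DRSWW18]. Published rules serve as instrumental variables in [HNSHW22]. Our tilting estimators are in this spirit. We are not aware of an earlier use of the notch.

### 1.4 Limitations and open problems

Theorem 1 publishes three halfspaces. We do not know whether one halfspace permits an efficient $\sqrt T$ bound under Massart noise in every dimension. We also do not know whether the powers of $\gamma$ in Theorems 1 and 3 are necessary.

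Our learners are randomized, and the agent must be selected before the current round's coins are tossed. The agent does see the realized classifier. Agents share one budget and respond exactly. Weighted $\ell_1$ costs, also studied in [ABBN21], are not covered, since the wedge can then be empty.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $(a)_+=\max(a,0)$, and $\bar z=(z,1)$. Hypotheses are pairs $\bar w=(w,b)$ in $\mathcal W=\mathbb B^d\times[-1,1]$. We omit the round index when discussing one round, and then write $a=\bar w\cdot\bar z$ and $a^\star=\bar w^\star\cdot\bar z$.

**Direction and threshold.** If $w\neq0$, let $u=w/\|w\|$, and let $\theta$ be the point of $[-2,2]$ nearest to $-b/\|w\|$. If $w=0$, let $u$ be any unit vector, with $\theta=-2$ if $b\ge0$ and $\theta=2$ otherwise. The *level* of the agent is $t=u\cdot z\in[-1,1]$. For $s\in\{\pm1\}$, $\kappa\in[0,1)$ and $k\in[-2,2]$,

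$$s(t-\theta)\ge-\kappa\ \Longrightarrow\ sa\ge-\kappa, \qquad\text{and}\qquad \big|\|w\|k+b\big|\ge\|w\|\,|k-\theta|. \tag{2}$$

Indeed, if $\theta=-b/\|w\|$, then $a=\|w\|(t-\theta)$. Otherwise $|t-\theta|\ge1$, so the premise forces $s=\operatorname{sign}(t-\theta)$, and then $sa\ge0$. The second claim holds because projecting onto $[-2,2]$ does not increase the distance to $k$.

**Gradient descent.** All our learners start from $\bar w_1=0$ and set $\bar w_{i+1}=\Pi_{\mathcal W}(\bar w_i-\lambda g_i)$, where $\Pi_{\mathcal W}$ is Euclidean projection. Expanding $\|\bar w_{i+1}-\bar w^\star\|^2$ and telescoping [Zin03] gives, for every $\bar w^\star\in\mathcal W$,

$$\sum_i g_i\cdot(\bar w_i-\bar w^\star)\le\frac1\lambda+\frac\lambda2\sum_i\|g_i\|^2. \tag{3}$$

If $\mathbf E\|g_i\|^2\le G^2$ and $\lambda=\sqrt{2/T}/G$, the right side has expectation at most $G\sqrt{2T}$.

**Scores and the unknown budget.** A *score* $S$ is a maximum of finitely many affine functions with unit gradients. The set $\{S\ge r\}$ is a union of halfspaces, and its distance from $z$ is $(r-S(z))_+$. Every nearest point is obtained by moving $z$ this distance along the gradient of a function that attains the maximum at $z$.

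Our learners choose a score $S_i$ in each round and follow the **budget rule**. They start with $r_1=1$ and publish $A_i=\{S_i\ge r_i\}$. After a rejection they set $r_{i+1}=r_i-(S_i(x_i))_+$, and after an acceptance they set $r_{i+1}=r_i$. A round is *$\kappa$-exceptional* if the agent is rejected and $S_i(z_i)>\kappa$.

**Lemma 1 (Budget rule).** *Every accepted agent has $S_i(z_i)\ge0$. For every $\kappa>0$, at most $1/\kappa$ rounds are $\kappa$-exceptional.*

*Proof.* A rejected agent has $x_i=z_i$ and $r_i-S_i(z_i)>\alpha$. By induction, $r_i\ge\alpha$ for all $i$. An accepted agent therefore has $S_i(z_i)\ge r_i-\alpha\ge0$. Finally, $r_i$ is non-increasing, stays in $[0,1]$, and drops by more than $\kappa$ in each $\kappa$-exceptional round. ∎

## 3 Massart noise

The proof of our main theorem has two ingredients. Section 3.1 gives an update that bounds the mistake probability even when the decision near the boundary is arbitrary. Section 3.2 estimates that update from a manipulated report. We combine them in Section 3.3.

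### 3.1 Separating hyperplanes that tolerate a perturbed boundary

Let $\beta=1-2\eta$ and $\rho=\gamma/24$. Define a smoothed sign by $\sigma(v)=v(2-|v|)$ for $|v|\le1$, and $\sigma(v)=\operatorname{sign}(v)$ otherwise. It is odd, non-decreasing and continuously differentiable, with $|\sigma'|\le2$ and, except at three points, $|\sigma''|\le2$. Our form of the weight in (1) is

$$\psi_y(a)=\frac{\beta\,\sigma(a/\rho)-y}{\sqrt{a^2+\rho^2}}.$$

**Lemma 2 (Tolerant separating hyperplane).** *Let $a,a^\star\in\mathbb R$ with $|a^\star|\ge12\rho$, and let $y\in\{\pm1\}$ be random with $\mathbf{Pr}[y\ne\operatorname{sign}(a^\star)]\le\eta$. For every fixed $\hat y\in\{\pm1\}$,*

$$\mathbf{Pr}[y\ne\hat y]-\eta\le\tfrac12\,\mathbf E[\psi_y(a)]\,(a-a^\star)+\mathbb 1\{\hat ya<-\rho/2\}.$$

*Proof.* Negating $a,a^\star,y,\hat y$ changes neither side, so assume $a^\star>0$. Let $\beta^\star=\mathbf E[y]\ge\beta$, and put

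$$s=\sigma(a/\rho),\qquad R=\frac{a^\star-a}{\sqrt{a^2+\rho^2}}.$$

Then $2(\mathbf{Pr}[y\neq\hat y]-\eta)=\beta-\hat y\beta^\star$, and

$$I:=\mathbf E[\psi_y(a)](a-a^\star)=(\beta^\star-\beta)R+\beta(1-s)R.$$

We always have $R\ge-1$. We also have $(1-s)R\ge0$, because $s<1$ implies $a<\rho<a^\star$. Hence $I\ge\beta-\beta^\star$, which proves the claim for $\hat y=1$. It also gives $I/2\ge-\eta$, which proves the claim whenever the indicator equals $1$.

In the remaining case, $\hat y=-1$ and $a\le\rho/2$, and we need $I\ge(\beta^\star-\beta)+2\beta$. It suffices to show that $R\ge1$ and $(1-s)R\ge2$.

- If $a\le-\rho$, then $s=-1$ and $R\ge(a^\star+|a|)/(\rho+|a|)\ge1$.
- If $-\rho<a\le\rho/2$, then $1-s\ge1-\sigma(\frac12)=\frac14$ and $R\ge11.5/\sqrt2>8$. ∎

### 3.2 Estimating the update through a notch

Fix $u$ and $\theta$, a unit vector $e\perp u$, and a tilt $\phi\in(0,1]$. Let $c_\pm=\|u\pm\phi e\|\in[1,1+\phi]$. The two values are equal here, and we keep them apart for use in Appendix B. Given $k\in[-2,2]$ and $\xi\in[-4,4]$, define three affine functions with unit gradients:

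$$\ell_0(x)=u\cdot x-k,\qquad \ell_\pm(x)=\frac{u\cdot x-k\pm\phi\,(e\cdot x-\xi)}{c_\pm}.$$

The *notched score* and its *wedge* are

$$S=\max\{\ell_0,\ell_+,\ell_-\}+k-\theta,\qquad W=\{x:\ell_0(x)>\max(\ell_+(x),\ell_-(x))\}. \tag{4}$$

Let $\nu=(c_++c_--2)/(8\phi)$. Since $\sqrt{1+\phi^2}\ge1+0.4\phi^2$, we have $\nu\ge\phi/10$.

**Lemma 3 (Properties of the notch).** *Fix $z\in\mathbb B^d$ with level $t$, and fix $k$ and $r$. Draw $\xi$ uniformly from $[-4,4]$, and let $x$ be the agent's response to $\{S\ge r\}$.*

1. *$0\le S(z)-(t-\theta)\le8\phi$.*
2. *$\mathbf{Pr}[z\in W]=\nu\,(t-k)_+$.*
3. *Almost surely, $x\in W$ if and only if $z\in W$, and in that case $x-z$ is a multiple of $u$.*

*Proof.* We have $\ell_0(z)+k-\theta=t-\theta$ and

$$\ell_\pm(z)-\ell_0(z)=\frac{\pm\phi\,(e\cdot z-\xi)-(c_\pm-1)(t-k)}{c_\pm}. \tag{5}$$

Since $|e\cdot z-\xi|\le5$ and $|t-k|\le3$, the right side is at most $8\phi$. This proves the first item.

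By (5), $z\in W$ if and only if

$$e\cdot z-\frac{c_+-1}{\phi}(t-k)<\xi<e\cdot z+\frac{c_--1}{\phi}(t-k).$$

This interval is empty if $t\le k$. Otherwise it lies in $[-4,4]$ and has length $8\nu(t-k)$. This proves the second item.

For the third, (5) shows that almost surely $\ell_0(z)$ differs from both $\ell_+(z)$ and $\ell_-(z)$. There is nothing to prove if $x=z$. Otherwise the agent moves a distance $\delta>0$ along the gradient of some $\ell_j$ that is maximal at $z$. This increases $\ell_j$ by $\delta$, and the other two functions by at most $\delta$.

If $z\in W$, then $j=0$, the motion is along $u$, and $\ell_0$ remains the unique maximum. If $z\notin W$, then $\ell_j(z)>\ell_0(z)$. Hence $\ell_j(x)>\ell_0(x)$, and $x\notin W$. ∎

**Lemma 4 (Unbiased estimate).** *Let $h:[-2,2]\to\mathbb R$ have a Lipschitz derivative, with $h(-2)=h'(-2)=0$. Let $q$ be a positive probability density on $[-2,2]$ such that $|h'|+|h''|\le\Lambda q$ almost everywhere. In the setting of Lemma 3, draw $k\sim q$ independently of $\xi$. Put $p=x+(k-u\cdot x)u$ and*

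$$g=\frac{\mathbb 1\{x\in W\}}{\nu\,q(k)}\Big(h''(k)\,(p,1)+2h'(k)\,(u,0)\Big). \tag{6}$$

*Then $\mathbf E[g]=h(t)\,\bar z$ and $\mathbf E\|g\|^2\le27\Lambda^2/\nu$.*

*Proof.* Define $H(k)=h(k)\,(z+(k-t)u,\,1)$. Then $H(t)=h(t)\bar z$ and $H(-2)=H'(-2)=0$.

By Lemma 3(3), almost surely $p=z+(k-t)u$ whenever $x\in W$, and so

$$g=\frac{\mathbb 1\{z\in W\}}{\nu\,q(k)}\,H''(k).$$

Averaging over $\xi$ with Lemma 3(2), and then applying Taylor's formula, gives

$$\mathbf E[g]=\int_{-2}^2(t-k)_+\,H''(k)\,dk=H(t).$$

Next, $\|(z+(k-t)u,1)\|^2\le1+k^2+1\le6$, so $\|H''(k)\|\le3\Lambda q(k)$. Therefore

$$\mathbf E\|g\|^2=\int_{-2}^2\frac{(t-k)_+\,\|H''(k)\|^2}{\nu\,q(k)}\,dk\le\frac{27\Lambda^2}{\nu}.\qquad∎$$

We apply this with

$$h_y(k)=\chi(k)\,\psi_y(\|w\|k+b),\qquad q(k)\propto\frac1{(k-\theta)^2+\rho^2}\quad\text{on }[-2,2], \tag{7}$$

where $\chi(k)=\frac12(1+\sigma(2k+3))$. The cutoff $\chi$ equals $1$ for $k\ge-1$, so $h_y(t)=\psi_y(a)$. It also satisfies $\chi(-2)=\chi'(-2)=0$. The density $q$ does not depend on $y$, so $k$ can be drawn before the label is seen.

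**Lemma 5 (Curvature of the weight).** *For every $\bar w\in\mathcal W$ and $y\in\{\pm1\}$, the pair in (7) satisfies the hypotheses of Lemma 4 with $\Lambda=1400/\rho^2$.*

*Proof.* Only the inequality needs checking. Let $B(a)=(a^2+\rho^2)^{-1/2}$, so that $|B'|\le B^2$ and $|B''|\le2B^3$. The derivatives of $a\mapsto\sigma(a/\rho)$ vanish unless $|a|\le\rho$, and there $1/\rho\le\sqrt2B$. So its first two derivatives are bounded by $3B$ and $4B^2$. The product rule gives

$$|\psi_y|\le2B,\qquad|\psi_y'|\le5B^2,\qquad|\psi_y''|\le14B^3.$$

Now evaluate $B$ at $\|w\|k+b$, and let $D=((k-\theta)^2+\rho^2)^{-1/2}$. Then $B\le1/\rho$ and $D\ge1/5$. By (2) and $\|w\|\le1$, we also have $\|w\|B\le D$. Since $|\chi'|\le2$ and $|\chi''|\le4$,

$$|h_y'|+|h_y''|\le B(4+5D)+B(8+20D+14D^2)\le439D^2/\rho.$$

Finally, $\int_{-2}^2D^2\,dk\le\pi/\rho$, so $D^2\le\pi q/\rho$. The claim follows from $439\pi<1400$. ∎

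### 3.3 Notched Perspectron

> **Algorithm 1: Notched Perspectron**
>
> **Input:** $\eta,\gamma,T$. Set $\rho=\gamma/24$, $\phi=\rho/16$, $\Lambda=1400/\rho^2$, $G^2=270\Lambda^2/\phi$ and $\lambda=\sqrt{2/T}/G$.
>
> Initialize $\bar w=0$ and $r=1$. In each round:
>
> 1. Compute $u,\theta$ from $\bar w$, and choose a unit vector $e\perp u$.
> 2. Draw $k\sim q$ as in (7), and draw $\xi$ uniformly from $[-4,4]$.
> 3. Publish $\{S\ge r\}$, with $S$ as in (4). Observe $(x,y)$.
> 4. If the agent was rejected, set $r\leftarrow r-(S(x))_+$.
> 5. Compute $g$ by (6) with $h=h_y$, and set $\bar w\leftarrow\Pi_{\mathcal W}(\bar w-\lambda g)$.

**Theorem 4 (Strategic Massart halfspaces).** *In the model of Definition 2, Algorithm 1 satisfies*

$$\mathbf E[M]\le\eta T+G\sqrt{T/2}+2/\rho=\eta T+O(\gamma^{-5/2}\sqrt T).$$

*Proof.* Fix a round, and condition on the past and on the adversary's choice of $z$ and flip rate. The label $y$ is independent of $(k,\xi)$. Applying Lemmas 4 and 5 for each value of $y$,

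$$\mathbf E[g]\cdot(\bar w-\bar w^\star)=\mathbf E[\psi_y(a)](a-a^\star),\qquad\mathbf E\|g\|^2\le G^2.$$

Let $\mathcal E$ be the event that the round is $(\rho/2)$-exceptional. If the agent is accepted, Lemmas 1 and 3(1) give $t-\theta\ge-8\phi=-\rho/2$. If it is rejected and $\mathcal E$ fails, then $t-\theta\le S(z)\le\rho/2$. By (2), we have $\hat ya\ge-\rho/2$ outside $\mathcal E$.

Both $\hat y$ and $\mathcal E$ are determined by $(k,\xi)$. We apply Lemma 2 for each value of $(k,\xi)$ and average, obtaining

$$\mathbf{Pr}[y\ne\hat y]-\eta\le\tfrac12\,\mathbf E[g]\cdot(\bar w-\bar w^\star)+\mathbf{Pr}[\mathcal E].$$

Now take expectations and sum over the rounds. By (3), the first terms on the right total at most $\frac12G\sqrt{2T}$. By Lemma 1, the second terms total at most $2/\rho$. ∎

## 4 Publishing a single halfspace

In this section the learner follows the budget rule with the *tilted score*

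$$S(x)=\frac{u\cdot x-\theta+\phi\,e\cdot x}{\sqrt{1+\phi^2}}, \tag{8}$$

where $e\perp u$ is a random unit vector. The published set is a halfspace, and agents move only along $u+\phi e$. Any linear map that sends $u+\phi e$ to zero therefore takes the same value at $x$ and at $z$.

### 4.1 Massart noise in high dimension

Take $\phi=1$, and draw $e$ uniformly from the unit sphere of $u^\perp$. After observing $(x,y)$, the learner computes

$$\tilde z=x-(e\cdot x)(u+e),\qquad\tilde a=w\cdot\tilde z+b,\qquad g=\psi_y(\tilde a)\,(\tilde z,1).$$

It then takes a projected step with $\lambda=\sqrt{2/T}/G$, where now $G=6/\rho$ and, as before, $\rho=\gamma/24$.

**Theorem 5.** *In the model of Definition 2, if $d\ge1+128\rho^{-2}\ln T$, this learner satisfies $\mathbf E[M]\le\eta T+(3\sqrt{2T}+28)/\rho$.*

*Proof.* Let $\zeta=e\cdot z$. The map $x\mapsto\tilde z$ sends $u+e$ to zero, so $\tilde z=z-\zeta(u+e)$. In particular, $\|(\tilde z,1)\|\le3$ and $\|g\|\le G$.

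For a uniform unit vector $e\in\mathbb R^n$ and a fixed $v\in\mathbb B^n$, we have $\mathbf{Pr}[|e\cdot v|>\varepsilon]\le2\exp(-n\varepsilon^2/2)$ [Bal97, Lemma 2.2]. Hence $\mathbf{Pr}[|\zeta|>\rho/8]\le2/T$.

Condition on the past, the adversary's choice of $z$ and flip rate, and $e$. This determines $\hat y$ and $\tilde z$. Let

$$\tilde a^\star=w^\star\cdot\tilde z+b^\star,\qquad I=\mathbf E_y[g]\cdot(\bar w-\bar w^\star)=\mathbf E_y[\psi_y(\tilde a)](\tilde a-\tilde a^\star).$$

Suppose first that $|\zeta|\le\rho/8$. Then $|\tilde a^\star-a^\star|\le\rho$, so $\tilde a^\star$ has the sign of $a^\star$ and $|\tilde a^\star|\ge12\rho$. If the round is not $(\rho/8)$-exceptional, Lemma 1 and (8) give

$$\hat y(t-\theta)\ge-\sqrt2\rho/8-|\zeta|\ge-3\rho/8.$$

By (2) and $|\tilde a-a|\le|\zeta|$, it follows that $\hat y\tilde a\ge-\rho/2$. Lemma 2 now yields

$$\mathbf{Pr}_y[y\ne\hat y]-\eta\le I/2+\mathbb 1\{\text{the round is }(\rho/8)\text{-exceptional}\}.$$

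Suppose instead that $|\zeta|>\rho/8$. Since $|I|\le\sqrt8\,G\le18/\rho$, we have $\mathbf{Pr}_y[y\ne\hat y]-\eta\le1\le I/2+10/\rho$.

Summing over the rounds with (3) and Lemma 1 gives $\mathbf E[M]-\eta T\le\frac12G\sqrt{2T}+8/\rho+20/\rho$. ∎

### 4.2 Arbitrary labels

We return to any $d\ge2$, and drop the margin and noise assumptions. Define the linear map

$$Qx=x-\phi\,(u\cdot x)\,e-\phi^{-1}(e\cdot x)\,u.$$

Since $Q(u+\phi e)=0$, we have $Qx=Qz$. The last two terms are odd in $e$. So if the sign of $e$ is uniformly random, then $\mathbf E[Qx]=z$.

Conditioning on acceptance would bias this estimate, because acceptance depends on $e$. The algorithm therefore uses $Qx$ on a slightly larger event that does not depend on $e$.

> **Algorithm 2: Tilted Perceptron**
>
> **Input:** $\gamma,\epsilon\in(0,1]$. Set $\phi=\epsilon\gamma/12$ and $\lambda=3\phi^3$.
>
> Initialize $\bar w=0$ and $r=1$. In each round:
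>
> 1. Compute $u,\theta$. Choose a unit vector $e\perp u$, and negate it with probability $\frac12$.
> 2. Publish $\{S\ge r\}$, with $S$ as in (8). Observe $(x,y)$, and update $r$ by the budget rule.
> 3. If $y=1$, the agent was rejected, and $S(x)\le\phi$, set $g=-(x,1)$.
> 4. If $y=-1$ and $u\cdot x\ge\theta-\phi$, set $g=(Qx,1)$.
> 5. If neither case applies, set $g=0$. Then set $\bar w\leftarrow\Pi_{\mathcal W}(\bar w-\lambda g)$.

**Theorem 6 (Hinge loss on the true features).** *In the protocol of Definition 1, for every fixed $\bar w^\star\in\mathcal W$, Algorithm 2 satisfies*

$$\mathbf E[M]\le(1+\epsilon)\,\mathbf E[L_\gamma(\bar w^\star)]+1164\,\epsilon^{-3}\gamma^{-4}.$$

*Proof.* Let $U_i$ indicate that Step 3 or Step 4 applies in round $i$, and let $K=\sum_iU_i$. Fix a round, and condition on the past and on $(z,y)$.

*Case $y=-1$.* By Lemma 1, an accepted agent has $t\ge\theta-\phi$, and moving only increases its level. A rejected agent has $x=z$. Thus Step 4 applies exactly when $t\ge\theta-\phi$. This event contains every mistake and does not depend on the sign of $e$. Hence $\mathbf E[g]=U\bar z$.

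*Case $y=1$.* Here $g=-U\bar z$, since rejected agents do not move. Every mistake has $U=1$ or occurs in a $\phi$-exceptional round. If $U=1$, then (8) gives $t-\theta\le\sqrt2\phi+\phi\le3\phi$.

By Lemma 1, the two cases give $M\le K+1/\phi$. In both cases $\mathbf E[g]=-\mathbf E[U]\,y\bar z$, and by (2) we have $ya\le3\phi$ whenever $\mathbf E[U]>0$. Therefore

$$\mathbf E[g]\cdot(\bar w-\bar w^\star)=\mathbf E[U]\,(ya^\star-ya)\ge(\gamma-3\phi)\,\mathbf E[U]-\gamma\Big(1-\frac{ya^\star}{\gamma}\Big)_+.$$

Since $\phi\le1/12$, we also have $\|g\|^2\le\big((1+\phi+1/\phi)^2+1\big)U\le2U/\phi^2$. Substituting both bounds into (3),

$$(\gamma-3\phi)\,\mathbf E[K]-\gamma\,\mathbf E[L_\gamma(\bar w^\star)]\le\frac1{3\phi^3}+3\phi\,\mathbf E[K].$$

Now $\gamma-6\phi=\gamma(1-\epsilon/2)$, and $(1-\epsilon/2)^{-1}\le1+\epsilon\le2$. So

$$\mathbf E[K]\le(1+\epsilon)\,\mathbf E[L_\gamma(\bar w^\star)]+1152\,\epsilon^{-3}\gamma^{-4}.$$

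Adding $1/\phi=12/(\epsilon\gamma)$ completes the proof. ∎

If the sequence of agents is fixed in advance, $\bar w^\star$ may be taken to minimize $L_\gamma$.

## Appendix A: A lower bound

The following standard argument needs no manipulation.

**Lemma 6.** *Let $m=\min\{d,\lfloor\gamma^{-2}\rfloor,T\}$. There is an $\eta$ such that every learner has $\mathbf E[M]\ge\eta T+\sqrt{mT}/16$ on some instance of Definition 2.*

*Proof.* Let $\alpha=0$ and $b^\star=0$. Draw the first $m$ coordinates of $w^\star$ uniformly from $\{\pm\gamma\}$, and set the others to zero. Present the first $m$ basis vectors in cyclic order. Flip each label with probability $\eta=(1-\beta)/2$, where $\beta=\frac14\sqrt{m/T}$.

In any round, at most $T/m$ earlier labels depend on the relevant coordinate. Each contributes $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$ to the KL divergence between the histories under its two signs. By Pinsker's inequality, their total variation distance is at most $\sqrt{3/32}<\frac12$.

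So the prediction differs from the clean label with probability at least $\frac14$, and a mistake has probability at least $\eta+\beta/4$. Summing over the rounds and fixing the worst $w^\star$ proves the claim. ∎

## Appendix B: Other manipulation costs

Let $N$ be a known, strictly convex norm with $C^{-1}\|\cdot\|\le N\le C\|\cdot\|$, and let $N_*$ be its dual. The modulus of convexity of $N_*$ is

$$\delta_*(\varepsilon)=\inf\Big\{1-N_*\big(\tfrac{f+f'}2\big):\ N_*(f),N_*(f')\le1,\ N_*(f-f')\ge\varepsilon\Big\}.$$

Modify Definitions 1 and 2 so that distances are measured in $N$, with $N(z_i)\le1$ and $N_*(w^\star)\le1$.

**Theorem 7.** *If $\delta_*(\gamma/384)>0$, there is a learner that publishes unions of three halfspaces and achieves*

$$\mathbf E[M]\le\eta T+O\Big(C^2\gamma^{-3/2}\sqrt{T/\delta_*(\gamma/384)}\Big).$$

*Proof.* Run Algorithm 1 on $\mathcal W=\{w:N_*(w)\le1\}\times[-1,1]$. Replace $\|w\|$ by $N_*(w)$ in the definitions of $u$, $\theta$ and $h_y$. Then $|t|\le1$, and (2) and Lemmas 2 and 5 hold with the same proofs.

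By strict convexity, there is a unique $v$ with $N(v)=1=u\cdot v$. Choose $e$ with $N_*(e)=1$ and $e\cdot v=0$, and set $c_\pm=N_*(u\pm\phi e)$. Testing against $v$ gives $c_\pm\ge1$, and the triangle inequality gives $c_\pm\le1+\phi$.

The gradients of $\ell_0,\ell_\pm$ have dual norm $1$. Hence the $N$-distance from $z$ to $\{S\ge r\}$ is $(r-S(z))_+$. A best response of length $\delta$ increases some maximal $\ell_j$ by $\delta$, and the other two by at most $\delta$. So Lemmas 1 and 3 hold, except that motion inside the wedge is along $v$.

In (6), use $p=x+(k-u\cdot x)v$, and replace $(u,0)$ by $(v,0)$. The proof of Lemma 4, with $H(k)=h(k)(z+(k-t)v,1)$, shows that $g$ is unbiased. Since $N(z+(k-t)v)\le4$, we now have $\|H''\|\le5C\Lambda q$. Thus $\mathbf E\|g\|^2\le75C^2\Lambda^2/\nu$.

To bound $\nu$, let $c=\max(c_+,c_-)\le2$. The vectors $(u\pm\phi e)/c$ lie in the dual unit ball, are at dual distance at least $\phi$, and have a midpoint of dual norm $1/c$. So $c\ge1+\delta_*(\phi)$, and $\nu\ge\delta_*(\phi)/(8\phi)$. We may therefore take $G^2=600C^2\Lambda^2\phi/\delta_*(\phi)$, where $\phi=\gamma/384$.

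Finally, $\|\bar w^\star\|^2\le2C^2$, so (3) holds with $C^2/\lambda$ in place of $1/\lambda$. With $\lambda=C\sqrt{2/T}/G$, the proof of Theorem 4 gives $\mathbf E[M]\le\eta T+CG\sqrt{T/2}+2/\rho$. ∎

For $N=\ell_p$ with fixed $1<p<\infty$, we may take $C=\sqrt d$, and $\delta_*(\varepsilon)=\Omega_p(\varepsilon^{\max\{2,\,p/(p-1)\}})$ by [Han56]. The excess over $\eta T$ is then $\operatorname{poly}(d,1/\gamma)\sqrt T$.
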